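# The cost of enclosing the efficient set of Lipschitz multiobjective problems with little memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to list an outer approximation, of accuracy $\delta$, of the efficient set of a problem with $m$ Lipschitz objectives in $n\ge m$ variables, when the working memory is polylogarithmic in $1/\delta$ and the list cannot be read back. For fixed $n$ and $m$, a new constraint-like method needs $\delta^{-(n+e(m))}$ evaluations up to logarithmic factors, where $e(2)=e(3)=0$ and $1\le e(m)\le(\sqrt m-1)^2$ for $m\ge4$. With this memory, no method based on point evaluations, even a randomized one, has a worst-case exponent below $n+\lfloor e(m)\rfloor$. Thus the exponent $n$ attainable with unlimited memory is preserved for two and three objectives, and lost from four on. When $m$ is a perfect square, the optimal exponent is exactly $n+(\sqrt m-1)^2$.

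**Keywords:** Nonlinear multiobjective optimization, Efficient set, Outer approximation, Constraint method, Local upper bounds, Memory–evaluation trade-offs

## 1. Introduction

Rigorous methods for nonconvex multiobjective optimization usually keep two lists, one of boxes still to be examined and one of provisional nondominated vectors (see for instance [7, 18]). Both can become very long.

For two objectives, Fernández and Tóth [8] proposed to sweep the nondominated set with a sequence of constraint problems, each specified by just two bounds on the objectives. In their experiments the sweep stored about a quarter as many boxes as a direct branch-and-bound method. They left open its extension to more objectives and the efficiency of such an extension. We ask how efficient *any* method can be that, like a sweep, carries almost no information from one subproblem to the next.

We consider the problem

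$$\min\ \{f_1(x),\dots,f_m(x)\}\quad\text{s.t.}\quad x\in S\subseteq[0,1]^n, \tag{1}$$

where $n\ge m\ge2$ are fixed and each $f_j:[0,1]^n\to[0,1]$ is 1-Lipschitz in the maximum norm. The set $S$ is nonempty and compact, and we assume a feasibility test that decides whether a given cube meets it. We write $f=(f_1,\dots,f_m)$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors, including strict ones, hold in every component.

*Definition 1.* A point $x\in S$ is *efficient* if no $y\in S$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. For $0<\delta<1/2$, it is *$\delta$-efficient* if no $y\in S$ satisfies $f(y)<f(x)-\delta\mathbf 1$.

*Definition 2.* A set $O$ is a *$\delta$-outer approximation* if it contains every efficient point and all points of $O\cap S$ are $\delta$-efficient.

*Definition 3.* A *method with $s$ bits of memory* learns about $f$ only by evaluating it at points, and is in one of at most $2^s$ states between evaluations. It may print sets at any time, but cannot read them back. Its result is the union of the printed sets.

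Logarithms are in base 2. The notation $\tilde O$ hides constants and powers of $\log(1/\delta)$ that depend only on $n$ and $m$.

With unlimited memory a uniform grid is optimal in the worst case (compare [20]), and $\Theta(\delta^{-n})$ evaluations are needed. With logarithmic memory one can solve a grid of $O(\delta^{-(m-1)})$ independent constraint problems, in the manner of [10, 19], using $O(\delta^{-(n+m-1)})$ evaluations.

To describe our results, put $e(2)=e(3)=0$ and

$$e(m)=\max_{k=1,\dots,m}\,(k-1)\Big(\frac mk-1\Big)\le(\sqrt m-1)^2\qquad(m\ge4). \tag{2}$$

We give a deterministic method with polylogarithmic memory that uses $\tilde O(\delta^{-(n+e(m))})$ evaluations. We also prove that, for $S=[0,1]^n$, no method with $\delta^{-o(1)}$ bits has an exponent below $n+\lfloor e(m)\rfloor$. The two exponents coincide for $m=3$ and for every $m$ of the form $q^2$ or $q(q+1)$. They always differ by less than one (see Table I).

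*Table I. Amount added to the exponent $n$ under polylogarithmic memory.*

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 12 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|
| Grid of constraint problems | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 11 | 15 |
| New method | 0 | 0 | 1 | 3/2 | 2 | 8/3 | 10/3 | 4 | 6 | 9 |
| Lower bound | 0 | 0 | 1 | 1 | 2 | 2 | 3 | 4 | 6 | 9 |

Memory restrictions have been studied in convex optimization [16], for Lipschitz bandits [15], and for filtering the nondominated vectors of a stream [6]. We know of no earlier trade-off of this kind for problem (1).

Several of our tools are borrowed. The method uses the local upper bounds of [5, 11, 12] and the box decomposition of [14]. Its analysis balances the number of subproblems against their size, as in geometric divide-and-conquer [4, 17]. The lower bound follows the scheme of Borodin and Cook [3], as applied to Boolean matrix products in [1, 13]. The main new ingredients are an order of search in which an *interrupted* subproblem is known to be infeasible, and an entropy bound on the number of subproblems.

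Section 2 collects the tools. The method is described in Section 3 and its cost is bounded in Section 4. Section 5 contains the lower bound, and Section 6 lists some open questions.

## 2. Preliminaries

### 2.1. Discretizing the problem

Let $K=2^b$ be the smallest power of two with $K\ge4/\delta$, and let $\Gamma=\{0,\dots,K-1\}^m$. Starting from $[0,1]^n$, divide each cube into $2^n$ equal children until the side is $1/K$. Until Section 5, *cube* means one of the cubes so obtained. A *cell* is a cube of side $1/K$, and it is *feasible* if it meets $S$.

The *label* $z(X)\in\Gamma$ of a cube $X$ is given by

$$z_j(X)=\min\{\lfloor Kf_j(\operatorname{mid}X)\rfloor,\,K-1\},$$

where $\operatorname{mid}X$ is its midpoint. Let $Z$ be the set of labels of the feasible cells. A feasible cell $X$ is *retained* if no $z\in Z$ satisfies $z\le z(X)-3\cdot\mathbf 1$.

*Lemma 1.* The union of the retained cells is a $\delta$-outer approximation.

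*Proof.* Every point $x$ of a cell $X$ satisfies
$$z_j(X)-\tfrac12\le Kf_j(x)\le z_j(X)+\tfrac32 .$$
Let $x,y\in S$ lie in cells $X,Y$. If $z(Y)\le z(X)-3\cdot\mathbf 1$, then $f(y)<f(x)$. So a cell that is not retained contains no efficient point.

If $f(y)<f(x)-\delta\mathbf 1$, then $z_j(Y)<z_j(X)+2-K\delta\le z_j(X)-2$ for all $j$. Labels are integer, so $X$ is not retained. ∎

The two simple methods of the introduction are now easy to describe. Fix the first $m-1$ components $v_1,\dots,v_{m-1}$ of a label. One pass over the cells solves the constraint problem
$$\min\{z_m: z\in Z,\ z_j\le v_j-3\text{ for }j<m\},$$
and a second pass prints the retained cells with those components. Repeating this costs $O(K^{n+m-1})$ evaluations and $O(b)$ bits. Treating all the constraint problems at once costs $O(K^n)$ evaluations and $O(bK^{m-1})$ bits.

### 2.2. Solving a constraint problem with a budget

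Our subproblems impose both lower and upper bounds on the objectives, as the modified method of [8] does. They ask for the feasible cells whose labels lie in a given integer box $R\subseteq\Gamma$.

For a cube $X$ of side $r/K$, put
$$F(X)=\{v\in\Gamma:\|v-z(X)\|_\infty\le r\}.$$
The label of a child of $X$ is within $\lceil r/4\rceil\le r/2$ of $z(X)$. Hence $Y\subseteq X$ implies $F(Y)\subseteq F(X)$, so $F$ acts as an isotone inclusion function. The *weight* of $R$ is
$$\mu(R)=\sum_X|F(X)\cap R|,$$
where the sum is over the cubes of all sizes.

The weight is additive. Every point has weight at least 1, because $F([0,1]^n)=\Gamma$. Since $n\ge m$,
$$\mu(\Gamma)\le\sum_{r=1,2,4,\dots,K}(K/r)^n(3r)^m\le3^m(b+1)K^n .$$
Let $W=2^L$ be the smallest power of two that is at least the last number. Then $W=\tilde O(K^n)$ and $L=O(b)$.

The procedure $\mathrm{Scan}(R,w)$ is a depth-first branch-and-bound with budget $w$, started at $[0,1]^n$. At a cube $X$ it computes $z(X)$, adds $|F(X)\cap R|$ to a counter, and applies the first of these rules that fits:

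1. If the counter exceeds $w$, the whole scan is *interrupted*.
2. If $F(X)\cap R=\emptyset$, then $X$ is discarded.
3. If $X$ is a cell, it is *reported* provided that it is feasible and $z(X)\in R$.
4. Otherwise the children of $X$ are examined.

*Lemma 2.* $\mathrm{Scan}(R,w)$ uses $O(b)$ bits and at most $1+2^n\min\{w,\mu(R)\}$ evaluations. It is completed if and only if $\mu(R)\le w$. In that case it computes $\mu(R)$ and reports exactly the feasible cells with labels in $R$.

*Proof.* By isotonicity, a completed scan reaches every cube with $F(X)\cap R\ne\emptyset$. Each subdivided cube adds at least 1 to the counter. Apart from $R$ and $w$, only the counter and the address of the current cube have to be stored. ∎

### 2.3. Local upper bounds

The results of this subsection are essentially known [5, 12, 14]. We prove them with the rule for ties that we need.

Let $c^1,\dots,c^M\in\Gamma$ be a sequence, possibly with repetitions, and put
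$$q^t=c^t+\frac t{M+1}\mathbf 1 .$$
No two of these points share a coordinate value. For each $j$, let $d^j$ be the dummy point with $d^j_j=K$ and all other coordinates equal to $-3$. Write $P^j_t=\{q^1,\dots,q^t,d^j\}$.

*Definition 4.* A tuple $(p^1,\dots,p^m)$ with $p^j\in P^j_t$ is a *frame of stage $t$* if $p^k_j<p^j_j$ for all $k\ne j$, and its *apex* $\hat u=(p^1_1,\dots,p^m_m)$ satisfies $q^i\not<\hat u$ for all $i\le t$.

The only frame of stage 0 is $(d^1,\dots,d^m)$. With each frame we associate the vector $u=\lfloor\hat u\rfloor\in\{0,\dots,K\}^m$ and the box

$$B=\{v\in\{-3,\dots,K-1\}^m:\ v<u,\ \ v_j\ge\lfloor p^k_j\rfloor\text{ for all }k<j\}. \tag{3}$$

The definition immediately gives the following property.

(∗) In a frame of stage $t$, the point $p^j$ has the smallest $j$th coordinate among the points of $P^j_t$ that are strictly below $\hat u$ in all the other coordinates.

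*Lemma 3.*

(i) The frames of stage $t$ are obtained, each exactly once, from those of stage $t-1$ as follows. A frame with $c^t\not<u$ is kept. A frame with $c^t<u$ is replaced by its *children*. There is one child for each $j$ such that $c^t_j\ge\lfloor p^k_j\rfloor$ for all $k\ne j$, obtained by putting $q^t$ in place of $p^j$.

(ii) The boxes of the frames of stage $M$ are pairwise disjoint, and their union is
$$D=\{v\in\{-3,\dots,K-1\}^m: c^t\not\le v\text{ for all }t\}.$$

(iii) If $m=3$, there are at most $2t+1$ frames of stage $t$.

*Proof.* (i) The fractional part of $q^t$ exceeds those of the earlier points and of the dummies. So the two tests are equivalent to $q^t<\hat u$ and to $q^t_j>p^k_j$ for $k\ne j$. The listed tuples are therefore frames of stage $t$, and they include all those that do not use $q^t$.

Now take a frame of stage $t$ with $p^j=q^t$. Among the points of $P^j_{t-1}$ strictly below its apex in the coordinates other than $j$, let $p$ have the smallest $j$th coordinate. Then $p_j>q^t_j$. Putting $p$ in place of $q^t$ gives a frame of stage $t-1$ that has the given frame as a child. By (∗), no other parent is possible.

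(ii) For $v\in\{-3,\dots,K-1\}^m$ put $v'=v+\theta\mathbf 1$, where $M/(M+1)<\theta<1$. Then $v\in D$ means that no $q^t$ is strictly below $v'$. Also, $v\in B$ means that $v'<\hat u$ and $p^k_j<v'_j$ for $k<j$. In particular $B\subseteq D$.

Given $v\in D$, start with $y=v'$. For $j=1,\dots,m$ in turn, let $p^j$ have the smallest $j$th coordinate among the points of $P^j_M$ strictly below $y$ in all other coordinates, and replace $y_j$ by $p^j_j$. Each step increases $y_j$ and leaves no $q^t$ strictly below $y$. The result is a frame of stage $M$ whose box contains $v$. Conversely, if the box of a frame of stage $M$ contains $v$, then (∗) and induction on $j$ show that this construction returns that frame.

(iii) By (∗), $p^1$ and $p^2$ determine $p^3$. So at most one frame has two dummies in its first two positions. In any other frame, the one of $p^1,p^2$ with the larger third coordinate is some $q^i$.

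Suppose it is $p^1$. By (∗), $p^2$ has the smallest second coordinate among the points of $P^2_t$ strictly below $p^1$ in coordinates 1 and 3. So $i$ determines the frame. The other case is symmetric. ∎

From now on *frame* means a frame of some stage, and a frame is *created* at the first stage at which it occurs.

## 3. The budgeted constraint-like method

By Lemma 3(i) the frames form a tree, which can be traversed depth-first. The difficulty is to find the next point below an apex without searching the same expensive empty regions again and again. We cannot store those regions. Instead, we choose the sequence $c^t$ so that a single number identifies them.

### 3.1. Ordering the boxes of the criterion space

A *dyadic box* is a subset of $\Gamma$ that is a product of intervals of the form $\{i2^r,\dots,(i+1)2^r-1\}$. Its *shape* is the list of its side lengths. There are
$$A=(b+1)^m$$
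shapes, and distinct dyadic boxes of the same shape are disjoint. An *occupied box* is a dyadic box that meets $Z$.

List the occupied boxes as $R_1,\dots,R_M$ by decreasing weight, breaking ties lexicographically by their endpoints. Let $c^t$ be the upper corner of $R_t$. This list is never stored.

The *level* of an occupied box $R$ is the integer $\ell\in\{0,\dots,L\}$ with
$$W2^{-\ell-1}<\mu(R)\le W2^{-\ell}.$$
Counting each shape separately gives

$$\#\{t: R_t\text{ has level at most }\ell\}\le A\,2^{\ell+1}. \tag{4}$$

For $u\in\{0,\dots,K\}^m$, the *zone* of $u$ is $C(u)=\{v\in\Gamma:v<u\}$. Note that $R_t\subseteq C(u)$ if and only if $c^t<u$. Splitting each $\{0,\dots,u_j-1\}$ into maximal dyadic intervals partitions $C(u)$ into at most $A$ dyadic boxes, called its *pieces*. Every dyadic box in $C(u)$ lies in one piece.

*Lemma 4.* Suppose that $C(u)$ contains an occupied box, and let $R$ be the first one in the list. Then $R$ is a piece of $C(u)$, and $C(u)$ contains at most $A^2$ occupied boxes of the same level as $R$.

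*Proof.* The piece containing $R$ is occupied. If it were larger than $R$, it would be heavier and would come earlier.

Let $\ell$ be the level of $R$. Every occupied piece weighs at most $W2^{-\ell}$, so it contains at most one box of level $\ell$ of each shape. There are at most $A$ pieces and $A$ shapes. ∎

### 3.2. The method

The method has one recursive procedure. Its arguments are $m$ integer vectors and a budget.

**Budgeted constraint-like method (BCLM)**

Call $\mathrm{Explore}(d^1,\dots,d^m;W)$, where $\mathrm{Explore}(a^1,\dots,a^m;w)$ is as follows.

1. $u\leftarrow(a^1_1,\dots,a^m_m)$.
2. Run $\mathrm{Scan}(R,w)$ for each piece $R$ of $C(u)$, without printing. Ignore the interrupted scans.
3. If some completed scan reported a cell, then
   - a) Let $R$ be the heaviest such piece, with ties broken as above, and let $c$ be its upper corner.
   - b) For each $j$ such that $c_j\ge a^k_j$ for all $k\ne j$, call Explore with $a^j$ replaced by $c$ and $w$ replaced by $\mu(R)$.
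4. Otherwise, form the box $B$ of (3) with $a^k$ in place of $\lfloor p^k\rfloor$. Run $\mathrm{Scan}((B+3\cdot\mathbf 1)\cap\Gamma,\,W)$ and print the reported cells.

*Theorem 1.* BCLM prints each retained cell exactly once and prints nothing else. In particular, it obtains a $\delta$-outer approximation for (1). It uses $O(\log^{2m+2}(1/\delta))$ bits of memory.

*Proof.* We claim that the calls correspond one-to-one to the frames of the sequence $c^1,\dots,c^M$. The call for a frame created at stage $t$ has $a^j=\lfloor p^j\rfloor$ and $w=\mu(R_t)$, with $w=W$ if $t=0$.

Consider such a call. The zone $C(u)$ contains none of $R_1,\dots,R_t$, because $c^i<u$ implies $q^i<\hat u$. Hence every occupied piece weighs at most $w$, and its scan is completed. In other words, *the interrupted scans concern only unoccupied pieces*.

If no piece is occupied, the frame survives to stage $M$ and Step 4 is executed. Otherwise, by Lemma 4, Step 3a finds the first $R_{t'}$ contained in $C(u)$. By Lemma 3(i), the frame is replaced at stage $t'$, and Step 3b makes exactly the calls for its children. The claim follows by induction.

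Every element of $Z$ is some $c^t$, since singletons are dyadic boxes. Every $c^t$ is greater than or equal to some element of $Z$. So a feasible cell $X$ is retained if and only if $z(X)-3\cdot\mathbf 1\in D$. Lemmas 3(ii) and 1 now give the first two assertions.

Along a chain of nested calls the zones shrink and the indices of the chosen boxes increase. By Lemma 4, at most $A^2$ boxes of each level are chosen along the chain. The depth is therefore at most $A^2(L+1)+1$, and each call stores $O(b)$ bits. ∎

## 4. The number of evaluations

A call whose budget has level $\ell$ spends $\tilde O(W2^{-\ell})$ evaluations in Step 2. By (4), its frame is built from the first $\tilde O(2^\ell)$ points of the sequence. We therefore have to compare the number of frames with the number of points.

### 4.1. Counting the frames

For $0<\lambda\le m$ put
$$e_\lambda=\max_{k=1,\dots,m}\,(k-1)\Big(\frac mk-\lambda\Big)\ge0 .$$

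*Lemma 5.* For $1\le t\le M$, the number of frames created at stages $0,\dots,t$ is $\tilde O(t^\lambda K^{e_\lambda})$, uniformly in $\lambda$.

The idea is that each coordinate of $u$ is almost determined by certain binary digits of the other coordinates, and these digits have few possible values. This resembles the rate bound for locally recoverable codes [9]. We exploit it by averaging over random orders, as in the usual proof of the Caro–Wei inequality [2].

*Proof.* The *type* of a frame records, for each $j$, whether $p^j$ is a dummy. If it is not, the type also records:

- the level of the occupied box from which $p^j$ comes;
- for each $i\ne j$, whether the gap $u_i-\lfloor p^j_i\rfloor$ is zero and, if not, the integer $r_{ji}$ such that the gap lies in $[2^{r_{ji}},2^{r_{ji}+1})$.

There are $\tilde O(1)$ types, so it suffices to count the frames of one type.

Write each $u_i$ with $b+1$ binary digits. Define a set $E_j$ of digit positions as follows. It is empty if $p^j$ is a dummy. Otherwise it contains, for each $i\ne j$, all positions of $u_i$ if the gap is zero, and all but the $r_{ji}$ lowest if it is not. Let $\pi_j$ be the list of the digits of $u$ in the positions $E_j$.

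*Claim A: $\pi_j$ takes at most $3^mt$ values.*

There are at most $t$ choices of $p^j$. Given $p^j$, a zero gap determines $u_i$, and a nonzero gap leaves at most three values of $\lfloor u_i/2^{r_{ji}}\rfloor$.

*Claim B: given $\pi_j$, the point $p^j$ takes at most $A^2$ values.*

We may assume that $p^j$ is not a dummy. Among the frames counted that have the given type and the given $\pi_j$, choose one with the largest $u_j$, and mark its data with a star. Let $I$ consist of $j$ and the indices with zero gap. Define
$$u^+_i=u^*_i+1\quad(i\in I),\qquad u^+_i=u^*_i\quad(i\notin I).$$
For $i\in I$ we have $u^*_i=\lfloor p^{j*}_i\rfloor\le K-1$, so $u^+\in\{0,\dots,K\}^m$.

Each of these frames satisfies $\lfloor p^j\rfloor<u^+$. Indeed, for $i\in I$ we have $\lfloor p^j_i\rfloor=u_i\le u^*_i$. For $i\notin I$ we have $|u_i-u^*_i|<2^{r_{ji}}$, and hence
$$\lfloor p^j_i\rfloor\le u_i-2^{r_{ji}}<u^*_i .$$
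So all the points $p^j$ in question come from occupied boxes in $C(u^+)$, and these boxes have the same level.

The box of $p^{j*}$ is the first occupied box in $C(u^+)$. To see this, suppose that an earlier box $R_h$ lies there. For $i\in I$, comparing integer and fractional parts gives $q^h_i<p^{j*}_i\le\hat u^*_i$. For $i\notin I$ we have $c^h_i<u^*_i$, so again $q^h_i<\hat u^*_i$. This contradicts Definition 4. Claim B now follows from Lemma 4.

Choose a frame $\tau$ uniformly among those of the given type that are being counted, and let $H$ denote Shannon entropy. Fix an order of the $m(b+1)$ digit positions. For $\beta\in E_j$, let $w_j(\beta)\in[0,1]$ be the entropy of digit $\beta$ conditional on the preceding digits of $E_j$. The chain rule and Claim A give

$$\sum_{\beta\in E_j}w_j(\beta)=H(\pi_j)\le\log(3^mt). \tag{5}$$

For a position $\beta$ of $u_i$, put $G_\beta=\{i\}\cup\{j:\beta\in E_j\}$ and $k_\beta=|G_\beta|$. Since $\beta\notin E_i$, exactly $k_\beta-1$ of the sets $E_j$ contain $\beta$.

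Take any order of the indices $1,\dots,m$. For each $j$ in that order, reveal $\pi_j$ digit by digit, and then reveal $p^j$. This reveals $\tau$. By Claim B, each $p^j$ contributes at most $2\log A$ to the entropy.

A digit $\beta\in E_j$ contributes nothing at the turn of $j$ unless $j$ comes first in $G_\beta$, because any earlier member of $G_\beta$ has already revealed it. If $j$ comes first, the digit contributes at most $w_j(\beta)$, because further conditioning does not increase entropy. Averaging over all orders gives
$$H(\tau)\le2m\log A+\sum_\beta\frac1{k_\beta}\sum_{j:\,\beta\in E_j}w_j(\beta).$$
Now use (5), multiplied by $\lambda/m$ and summed over $j$:
$$H(\tau)\le2m\log A+\lambda\log(3^mt)+\sum_\beta\Big(\frac1{k_\beta}-\frac\lambda m\Big)\sum_{j:\,\beta\in E_j}w_j(\beta).$$
Each inner sum lies in $[0,k_\beta-1]$, so each of the $m(b+1)$ terms of the outer sum is at most $e_\lambda/m$. The number of frames of the given type is therefore
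$$2^{H(\tau)}\le A^{2m}(3^mt)^\lambda(2K)^{e_\lambda}.\qquad∎$$

### 4.2. The upper bound

*Theorem 2.* For every problem (1) with $n\ge m$, BCLM uses $\tilde O(\delta^{-(n+e(m))})$ evaluations. The same bound holds for its feasibility tests and for its remaining running time.

*Proof.* Let $U_\ell$ be the number of frames created by boxes of level $\ell$. We first show that

$$U_\ell=\tilde O(2^\ell K^{e(m)}). \tag{6}$$

If $m\ne3$, this follows from (4) and Lemma 5 with $\lambda=1$.

If $m=3$, let $t$ be the number of occupied boxes of level below $\ell$. Every frame counted by $U_\ell$ descends from a frame of stage $t$ whose zone has a first occupied box of level $\ell$. By Lemma 4, this zone contains at most $A^2$ occupied boxes of level $\ell$. Each entry of the descendant either is inherited or comes from one of these boxes. By Lemma 3(iii),
$$U_\ell\le(2t+1)(A^2+1)^3,$$
and (6) follows from (4).

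By Lemma 2, the total cost of Step 2 is
$$O(AW)+\sum_{\ell=0}^L U_\ell\cdot O(AW2^{-\ell})=\tilde O(WK^{e(m)}).$$
The boxes scanned in Step 4 are disjoint. Together they cost at most $2^nW$ evaluations, plus one per call, and by (6) there are $\tilde O(WK^{e(m)})$ calls.

Since $W=\tilde O(K^n)$ and $K<8/\delta$, the bound on evaluations follows. There is at most one feasibility test per evaluation, and the other work is $\tilde O(1)$ per evaluation or call. ∎

## 5. A lower bound for all methods

In this section $S=[0,1]^n$. We allow a method unlimited computation, and free access to the number of evaluations already made and to a random string. It may print arbitrary subsets of $S$. We say that it *succeeds with $T$ evaluations* if, for every problem (1) with this $S$, it makes at most $T$ evaluations and obtains a $\delta$-outer approximation with probability at least $2/3$.

Whatever the memory, $T=\Omega(\delta^{-n})$, by the standard argument. If all objectives equal $1/2$, the result must be $S$. This result becomes wrong when a cone of height $2\delta$ is subtracted from all objectives inside any one of $\Omega(\delta^{-n})$ disjoint cubes. So, on the constant problem, each of these cubes must be sampled with probability at least $1/3$.

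### 5.1. A family of test problems

Fix integers $k_1\ge\dots\ge k_g\ge2$ with $g\ge2$ and $\sum_hk_h\le m$, and put $d=\sum_h(k_h-1)$. We define $g$ groups of objectives, of sizes $k_1,\dots,k_g$. Any remaining objectives are copies of the first one, which does not affect Definition 1. Groups of size two correspond to the products of staircases known to have many local upper bounds [11].

Let $\delta$ be small, and set
$$\Lambda=9g+2,\qquad\eta=\Lambda\delta,\qquad\rho=4m\eta .$$
Split the first $d$ variables into blocks $x^h\in[0,1]^{k_h-1}$. As $d<n$, the variable $x_n$ is in no block. Define
$$\varphi^h(y)=\Big(y_1,\dots,y_{k_h-1},\ 1-\frac{y_1+\dots+y_{k_h-1}}{k_h-1}\Big)\in[0,1]^{k_h}.$$

Let $J_h=[\frac{3h-2}{3g},\frac{3h-1}{3g}]$. Define $a:[0,1]\to\mathbb R^g$ by the following conditions for $h=1,\dots,g$, with linear interpolation elsewhere:

- $a(0)=0$ and $a(h/g)=\mathbf 1$;
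- on $J_h$, $a_h=\eta$ and all other components equal $-2$.

Each component is $9g$-Lipschitz, and $\max_ha_h(\xi)>0$ whenever $\xi>0$.

Let $Y_h=(\rho\mathbb Z\cap[0,1])^{k_h-1}$. A *slice* is a pair $(h,y)$ with $y\in Y_h$. Consider the points $c\in\rho\mathbb Z^n\cap S$ with $c^h=y$ and $[c_n-3\eta,c_n+3\eta]\subseteq J_h$. For small $\delta$ there are at least
$$Q=\big\lceil\rho^{-(n-k_1+1)}/(4g)\big\rceil$$
of them. Select $Q$ of these as the *sites* of the slice. Different slices have different sites.

In a test problem, each slice either is *clean* or has exactly one *active* site. Put
$$\psi(x)=\sum_{c\text{ active}}\max\{0,\,3\eta-\|x-c\|_\infty\}.$$
The closed cubes of radius $3\eta$ around the sites are disjoint, so $\psi$ is 1-Lipschitz. Define
$$G^h(x)=\varphi^h(x^h)+\big(a_h(x_n)-\psi(x)\big)\mathbf 1,\qquad G=(G^1,\dots,G^g),$$
and take as objectives the components of $\frac12\mathbf 1+G/\Lambda$. They are 1-Lipschitz and take values in $[0,1]$. An evaluation reveals at most whether one site, determined by the evaluated point, is active.

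A *test point* is a point $\bar x=(y^1,\dots,y^g,0,\dots,0)$ with $y^h\in Y_h$ for all $h$. Its slices are the $g$ pairs $(h,y^h)$. Note that $G^h(\bar x)=\varphi^h(y^h)$.

*Lemma 6.* If all the slices of a test point are clean, the point is efficient. Otherwise it is not $\delta$-efficient.

*Proof.* Suppose that $(h,y^h)$ has an active site $c$. Then $G^h(c)=G^h(\bar x)-2\eta\mathbf 1$. All other components of $G(c)$ are at most $-1$, whereas $G(\bar x)\ge0$. So $G(c)<G(\bar x)-\eta\mathbf 1$, and $\bar x$ is not $\delta$-efficient.

Now suppose that all the slices of $\bar x$ are clean, and let $G(x)\le G(\bar x)$.

Case A: $\psi(x)=0$. In each group, add the last component to the mean of the others. This gives $1+2a_h(x_n)\le1$ for all $h$, so $x_n=0$. These positively weighted sums then agree at $x$ and $\bar x$, which forces $G(x)=G(\bar x)$.

Case B: $\psi(x)>0$. Then $x$ is within $3\eta$ of the active site of some slice $(h,y)$, and $y\ne y^h$. Hence $\Delta=x^h-y^h$ satisfies $\|\Delta\|_\infty\ge(4m-3)\eta$.

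On the other hand, $a_h(x_n)=\eta$ gives $\varphi^h(x^h)\le\varphi^h(y^h)+2\eta\mathbf 1$. So $\Delta_i\le2\eta$ for all $i$, and $\sum_i\Delta_i\ge-2(k_h-1)\eta$. It follows that $\|\Delta\|_\infty\le(4k_h-6)\eta$, a contradiction. ∎

### 5.2. The trade-off

*Theorem 3.* Let $n\ge m\ge4$ and $S=[0,1]^n$, and let $k_1,\dots,k_g$ and $d$ be as above. There is a constant $\gamma=\gamma(n,m)>0$ with the following property. If $\delta\le\gamma$ and $\log(1/\delta)\le s\le\gamma\delta^{-d/g}$, then every method with $s$ bits of memory that succeeds with $T$ evaluations satisfies
$$T\,s^{g-1}\ge\gamma\,\delta^{-(n+d-k_1+1)}.$$

*Proof.* Make each slice clean with probability $1/2$, independently of the others. Otherwise choose its active site uniformly. By averaging, we can fix the random string of the method so that it is correct on this random problem with probability at least $2/3$.

For small $\delta$, with probability at least $9/10$, at least a third of the slices of each group are clean. Since $|Y_h|\ge\rho^{-(k_h-1)}$, at least $3^{-g}\rho^{-d}$ test points are then efficient.

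Divide the run into $P=\lfloor T/(sQ)\rfloor+1$ consecutive phases of at most $sQ$ evaluations each. A phase *names* a slice if it prints a set containing a test point with that slice. By Lemma 6, a correct run names only clean slices. Put $\alpha=(2m+8)s$. We claim that

$$P\ge\rho^{-d}(3\alpha)^{-g}. \tag{7}$$

In proving this we may assume that $P\le\rho^{-d}$, and so $P\le\delta^{-m}\le2^{ms}$.

Fix a phase and a memory state. Run that phase from that state on the random problem, and condition on the answers it receives. The named slices are then determined. The slices remain independent, since each answer concerns a single site.

At most $2s$ slices have had more than $Q/2$ of their sites examined. Each of the others is clean with conditional probability at most
$$\frac{1/2}{1/2+1/4}=\frac23 .$$
So the probability that the phase names at least $\alpha$ slices, all of them clean, is at most
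$$(2/3)^{\alpha-2s}\le2^{-(m+3)s}.$$
There are at most $2^{(m+1)s}$ pairs of a phase and a state. The probability that this happens for some pair is therefore at most $1/4$.

Since $2/3-1/10-1/4>0$, there is a test problem on which the run is correct, at least $3^{-g}\rho^{-d}$ test points are efficient, and every phase names fewer than $\alpha$ slices. A test point is determined by its $g$ slices, so each phase covers at most $\alpha^g$ test points. All the efficient ones must be covered. This proves (7).

For small $\gamma$, the right side of (7) is at least 2. Hence
$$T\ge(P-1)sQ\ge\tfrac12\,\rho^{-d}(3\alpha)^{-g}sQ .$$
Substituting the values of $\rho$, $\alpha$ and $Q$ completes the proof. ∎

*Corollary 1.* Let $n\ge m\ge2$ and $S=[0,1]^n$. Any method with $\delta^{-o(1)}$ bits of memory needs at least $\delta^{-(n+\lfloor e(m)\rfloor)+o(1)}$ evaluations to succeed. Consequently the exponent of BCLM is optimal among such methods in the following cases:

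- $m=2$ or $m=3$, where it is $n$;
- $m=q^2$ with $q\ge2$, where it is $n+(q-1)^2$;
- $m=q(q+1)$ with $q\ge2$, where it is $n+q(q-1)$.

*Proof.* For $m\le3$, use the bound $\Omega(\delta^{-n})$.

For $m\ge4$, let $k$ attain the maximum in (2). As $e(m)\ge m/2-1\ge1$, we have $k\ge2$. Split $m$ into $\lceil m/k\rceil$ parts, all equal to $k$ except possibly the last, and drop the last part if it equals 1. Then
$$d-k_1+1=m-\lceil m/k\rceil-k+1=\lfloor e(m)\rfloor\ge1 .$$
In particular, at least two parts remain. Apply Theorem 3, increasing $s$ to $\lceil\log(1/\delta)\rceil$ if necessary.

Finally, $e(m)=m+1-\min_k(k+m/k)$ for $m\ge4$. For $m=q^2$ and $m=q(q+1)$ the minimum is attained at $k=q$, which gives the stated integer values. ∎

### 5.3. Additional remarks

*Remark 1.* Take two groups of size $\lfloor m/2\rfloor$ in Theorem 3. For $m\ge4$, it follows that a method with the optimal number $O(\delta^{-n})$ of evaluations needs $\Omega(\delta^{-(\lfloor m/2\rfloor-1)})$ bits. This is not caused by the length of the output, since $O(\delta^{-n})$ cells always suffice.

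*Remark 2.* The proof of Theorem 3 also applies when an evaluation returns any local information about $f$, such as derivatives where they exist. It does not apply to methods that inspect a formula for $f$, as natural interval extensions do.

*Remark 3.* Lemmas 3–5 hold for any set $Z\subseteq\Gamma$, with $\mu(R)=|R|$ and $W=K^m$. The local upper bounds of $Z$ are the maximal $u\in\{0,\dots,K\}^m$ with $C(u)\cap Z=\emptyset$. By Lemma 3(ii), applied to $u-\mathbf 1$, each of them is the rounded apex of a frame of stage $M$.

If $|Z|=N=K^\nu$, then $M\le AN$. Take $\lambda=m/(1+\nu)^2$ in Lemma 5 and use $e_\lambda\le(\sqrt m-\sqrt\lambda)^2$. This bounds the number of local upper bounds by $K^{m\nu/(1+\nu)}$, up to a power of $\log K$. For even $m$ and $1<\nu<m-1$, the exponent is smaller than those of both the bound $O(N^{\lfloor m/2\rfloor})$ of [11, 12] and the trivial bound $O(K^{m-1})$.

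## 6. Conclusions and future research

For Lipschitz problems with $n\ge m$, a constraint-like method with polylogarithmic memory exists for every fixed number of objectives. For two and three objectives, its worst-case number of evaluations is within logarithmic factors of what unlimited memory allows. From four objectives on, every method with so little memory that relies on point evaluations loses a power of $1/\delta$. We have determined this power exactly when $m=q^2$ or $m=q(q+1)$, and to within less than one for every other $m$.

Three questions remain. The first is the exact exponent for the other values of $m$, beginning with $m=5$. The second is whether Theorem 3 is also sharp when the memory is a positive power of $1/\delta$. The third is what happens for smooth objectives with second-order bounds. Our results concern the worst case and the logarithmic factors are large, so the practical value of the budget rule still has to be tested.

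## References

1. Abrahamson K. (1990), A time-space tradeoff for Boolean matrix multiplication, in *Proceedings of the 31st IEEE Symposium on Foundations of Computer Science*, 412–419.
2. Alon N. and Spencer J.H. (2016), *The Probabilistic Method (4th edition)*, Wiley.
3. Borodin A. and Cook S. (1982), A time-space tradeoff for sorting on a general sequential model of computation, *SIAM Journal on Computing* 11, 287–297.
4. Clarkson K.L. and Shor P.W. (1989), Applications of random sampling in computational geometry, II, *Discrete and Computational Geometry* 4, 387–421.
5. Dächert K. and Klamroth K. (2015), A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems, *Journal of Global Optimization* 61, 643–676.
6. Das Sarma A., Lall A., Nanongkai D. and Xu J. (2009), Randomized multi-pass streaming skyline algorithms, *Proceedings of the VLDB Endowment* 2, 85–96.
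7. Eichfelder G., Kirst P., Meng L. and Stein O. (2021), A general branch-and-bound framework for continuous global multiobjective optimization, *Journal of Global Optimization* 80, 195–227.
8. Fernández J. and Tóth B. (2007), Obtaining an outer approximation of the efficient set of nonlinear biobjective problems, *Journal of Global Optimization* 38, 315–331.
9. Gopalan P., Huang C., Simitci H. and Yekhanin S. (2012), On the locality of codeword symbols, *IEEE Transactions on Information Theory* 58, 6925–6934.
10. Herzel A., Bazgan C., Ruzika S., Thielen C. and Vanderpooten D. (2021), One-exact approximate Pareto sets, *Journal of Global Optimization* 80, 87–115.
11. Kaplan H., Rubin N., Sharir M. and Verbin E. (2008), Efficient colored orthogonal range counting, *SIAM Journal on Computing* 38, 982–1011.
12. Klamroth K., Lacour R. and Vanderpooten D. (2015), On the representation of the search region in multi-objective optimization, *European Journal of Operational Research* 245, 767–778.
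13. Klauck H., Špalek R. and de Wolf R. (2007), Quantum and classical strong direct product theorems and optimal time-space tradeoffs, *SIAM Journal on Computing* 36, 1472–1493.
14. Lacour R., Klamroth K. and Fonseca C.M. (2017), A box decomposition algorithm to compute the hypervolume indicator, *Computers and Operations Research* 79, 347–360.
15. Lyu Z. and Huang Z. (2026), Memory–batch tradeoffs in Lipschitz bandits, arXiv:2608.07922.
16. Marsden A., Sharan V., Sidford A. and Valiant G. (2022), Efficient convex optimization requires superlinear memory, in *Proceedings of the 35th Conference on Learning Theory*.
17. Matoušek J. (1992), Reporting points in halfspaces, *Computational Geometry* 2, 169–186.
18. Niebling J. and Eichfelder G. (2019), A branch-and-bound-based algorithm for nonconvex multiobjective optimization, *SIAM Journal on Optimization* 29, 794–821.
19. Papadimitriou C.H. and Yannakakis M. (2000), On the approximability of trade-offs and optimal access of web sources, in *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science*, 86–92.
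20. Žilinskas A. (2013), On the worst-case optimal multi-objective global optimization, *Optimization Letters* 7, 1921–1928.
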